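# Sharp Dimension Limits for Combining Sign-Flipped Scores in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesely, Goeman and Finos test a set of regression coefficients by combining standardized sign-flipped scores with any increasing function. We determine how many variables such tests can accommodate, in the worst case over designs with maximal leverage $h$. Errors are Gaussian and homoscedastic, and the number of flips is fixed. For the maximum, with a fixed number of random splits and oracle selection of at most $k$ variables, the family-wise error rate is asymptotically controlled if $h\log(2k)\to0$. On some designs with balanced leverages, control is lost when $k$ is of order $n/\log n$, and the error rate tends to one beyond that order. For the test without splitting, on $m$ variables with $h\sim m/n$, weighted sums have a sharp transition at $m=4n/\log_2n$. In the same setting, validity for all increasing functions holds precisely in the range $m=o(n^{1/4})$.

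**Keywords:** combining function, high-dimensional linear regression, leverage, multiple testing, sign flipping

## 1 Introduction

A regression coefficient can be tested by multiplying its score contributions by random signs (Hemerik et al., 2020). Dividing each flipped score by its own standard deviation corrects the loss of variance caused by estimating the other coefficients (De Santis et al., 2022). Vesely et al. (2022) build a multiple testing method from these scores. They test any subset of variables by applying an increasing function to its absolute scores. In high dimensions they first sum the scores over random splits of the data, following Meinshausen et al. (2009). They allow $n/2$ selected variables, and recommend that number when the sparsity is unknown. Their proofs, however, concern a fixed number of scores.

In this paper we find how fast that number may grow in their Gaussian model. The answer depends on the combining function. In the table, $m$ is the number of fitted variables and $h$ is the largest leverage. Always $h\ge m/n$, and we call a design *balanced* if $h\le3m/n$.

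| Combining function | Asymptotically valid on every design if | Invalid on a balanced design with at most $m$ variables if |
|---|---|---|
| maximum | $h\log(2m)\to0$ | $\liminf (m\log m)/n>0$ |
| weighted sums | $h\to0$ and $\limsup h\log_2m<4$ | $\liminf(m\log_2m)/n>4$ |
| all increasing functions | $hm^3\to0$ | $m^4/n\to\infty$ |

All rows concern the test without splitting and a fixed number of flips. The first row also holds for the multisplit test with any fixed number of splits and oracle selection.

The closest results are Lemma 1 and Theorem 2 of Vesely et al. (2022), and the work of De Santis et al. (2024) on combining a fixed number of scores across responses. Andreella and Finos (2026) bound the size error of a marginal test. Residual resampling in growing dimension is studied by Mammen (1993) and El Karoui and Purdom (2018). Bootstrap approximations for maxima are given by Dezeure et al. (2017) and Chernozhukov et al. (2022). We know of no earlier sharp dimension threshold for combined standardized scores.

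Section 2 defines the tests. Sections 3, 4 and 5 treat the three rows of the table, and Section 6 discusses their scope. Proofs are in the appendix.

## 2 High-dimensional linear regression

We observe
$$Y=X\beta+\varepsilon,\qquad\varepsilon\sim\mathcal N_n(0,\sigma^2I),$$
where $X$ is a fixed $n\times m$ matrix. For a non-empty set $\mathcal S$ of variables, $H_{\mathcal S}$ is the hypothesis that $\beta_j=0$ for all $j\in\mathcal S$. The leverages of a matrix are the diagonal entries of the projection onto its column space.

Fix $\alpha\in(0,1)$ and $B$, with $\alpha B$ an integer. Let $F_1=I$, and let $F_2,\dots,F_B$ be independent diagonal matrices of uniform random signs. The design, $\beta$, $\mathcal S$ and the combining function may depend on $n$. As usual, "increasing" means non-decreasing in each argument.

### 2.1 Standardized scores

Suppose that $X$ has full column rank, with projection $\Pi$ and largest leverage $h$. Let $R_{-j}$ be the residual maker for all columns except $X_j$. The standardized scores are
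$$\tilde T_j^b=\frac{t_{jb}^\top Y}{\|t_{jb}\|},\qquad t_{jb}=R_{-j}F_bR_{-j}X_j,$$
with $0/0=0$, as in Vesely et al. (2022). For a measurable increasing $g$, put $\tilde T_{\mathcal S}^b=g\big((|\tilde T_j^b|)_{j\in\mathcal S}\big)$. The *unsplit test* rejects $H_{\mathcal S}$ when at least $(1-\alpha)B$ of these values are strictly below $\tilde T_{\mathcal S}^1$.

Write $x_j=t_{j1}/\|t_{j1}\|$, so that $R_{-j}=I-\Pi+x_jx_j^\top$. If $\beta_j=0$, then
$$\tilde T_j^b=\frac{v_{jb}^\top\varepsilon}{\|v_{jb}\|},\qquad v_{jb}=(I-\Pi)F_bx_j+(x_j^\top F_bx_j)\,x_j.\tag{1}$$

### 2.2 Multisplit scores

Fix $Q$, let $n$ be even, and draw independent uniform half-samples $\mathcal D^1,\dots,\mathcal D^Q$. Let $P^q$ be the coordinate projection onto $\mathcal D^q$, and let $\mathcal A^q$ be the set of variables selected for split $q$.

**Assumption 1 (oracle selection).** *Each $\mathcal A^q$ is non-random, contains all active variables and has at most $k$ elements. Each $X_{\mathcal A^q}$ has full column rank and leverages at most $h$.*

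Sets drawn independently of the errors, splits and flips are covered by conditioning.

For $j\in\mathcal A^q$, let $R_{-j}^q=P^q-\Pi^q_{-j}$, where $\Pi^q_{-j}$ projects onto the columns of $P^qX_{\mathcal A^q\setminus\{j\}}$. Otherwise let $R^q_{-j}=0$. The *multisplit test*, called the exact method by Vesely et al. (2022), replaces $\tilde T_j^b$ with
$$\tilde U_j^b=\frac{u_{jb}^\top Y}{\|u_{jb}\|},\qquad u_{jb}=\sum_{q=1}^QR_{-j}^qF_bR_{-j}^qX_j.$$

**Lemma 1.** *Suppose that Assumption 1 holds and $h\log(2k)\to0$. Put $\delta=C_Qh$, for a suitable constant $C_Q$. With probability tending to one over the splits, there is a subspace $\mathcal V$ of dimension at most $Qk$, whose projection $\Pi$ has diagonal at most $\delta$, with the following property. For every inactive $j$ selected at least once,*
$$\tilde U_j^b=\frac{v_{jb}^\top\varepsilon}{\|v_{jb}\|},\qquad v_{jb}=F_bx_j-\Delta_{jb},\qquad\mathbb E\|\Delta_{jb}\|^2\le\delta.\tag{2}$$
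*Here $x_j\in\mathcal V$ is a unit vector, $\Delta_{jb}\in\mathcal V$ is a function of $F_b$, and $\Delta_{j1}=0$.*

By (1), the unsplit scores also have the form (2), with $\delta=h$.

## 3 Maximum

The choice $g=\max$ gives the maxT-method (Westfall and Young, 1993), which aims to control the family-wise error rate (FWER).

**Theorem 1.** *Suppose that Assumption 1 holds and $h\log(2k)\to0$. The multisplit test with $g=\max$ has asymptotic level $\alpha$, and the associated maxT-method satisfies $\limsup\mathrm{FWER}\le\alpha$. The same holds for the unsplit test if $h\log(2m)\to0$.*

No condition is placed on the correlations between variables. The usual argument, which bounds the largest remainder in (2) and applies anti-concentration, would require $h\log^2k\to0$. We save a logarithm by using the (B) theorem for Gaussian measures and averaging over the flips on convex sets. The resulting condition is sharp for every fixed number of splits.

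**Theorem 2.** *Fix $Q\ge1$, and suppose that $c=\liminf(k\log k)/n>0$. There are balanced designs with at most $k$ columns such that, when $\beta=0$ and all columns are selected in every split, the multisplit maxT-method satisfies*
$$\liminf\mathrm{FWER}\ \ge\ 1-\prod_{i=1}^{\alpha B}\frac{B-i}{B-i+e^{c/20}}\ >\ \alpha.$$
*In particular, $\mathrm{FWER}\to1$ if $c=\infty$. Such designs also exist for the unsplit test.*

Any number of unselected columns may be added to the multisplit example. Thus selecting at most $n/2$ variables does not ensure error control, even with an oracle.

In the example, each score has a component shared within a group and a component of its own. After flipping, projection removes a larger fraction of the second component. Standardization restores the variances but leaves the correlations too large, which makes the flipped maxima too small.

## 4 Weighted sums

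For sums, the obstacle is the rare event that a flip moves $x_j$ almost into the span of the other columns. The next lemma bounds its probability with the optimal exponent.

**Lemma 2.** *For every $\nu\in(0,1)$ there is $\eta\in(0,1)$ such that, whenever $h\le\eta$, the vectors in (1) satisfy*
$$P(\|v_{jb}\|\le\eta)\le2^{-(2-\nu)/h}\qquad(b\ge2).$$

**Theorem 3.** *Consider the unsplit test of a true $H_{\mathcal S}$.*

*(a) If $h\to0$ and $\limsup h\log_2|\mathcal S|<4$, the rejection probability tends to $\alpha$ for every weighted sum with non-negative weights, not all zero.*

*(b) For every finite $c>4$, there are designs and sets with $h\sim m/n$, $|\mathcal S|\sim m/2$ and $h\log_2m\to c$ for which the unweighted sum rejects with probability tending to one. There are also such designs in which no $t_{jb}$ can vanish and the limit is $2\Phi(\sqrt{2/\pi})-1\approx0.575$.*

The first example in (b) is a stratified two-arm experiment. The second shows that changing the convention for $0/0$ would not remove the problem. A slightly larger change does remove it.

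**Proposition 1.** *Replace $\tilde T_j^b$ with $\tilde T_j^1$ whenever $\|t_{jb}\|\le\|t_{j1}\|/2$. Then the conclusion of Theorem 3(a) holds under the sole condition $h\to0$.*

## 5 Arbitrary increasing functions

The freedom to choose any increasing function is available only in much smaller dimension.

**Theorem 4.** *(a) For every increasing $g$, the unsplit test rejects a true $H_{\mathcal S}$ with probability at most*
$$\alpha+C_B\big(|\mathcal S|^3h\big)^{1/4}.$$
*Under Assumption 1 with $k^3h\to0$, the multisplit test has asymptotic level $\alpha$ for every increasing $g$.*

*(b) Suppose that $k^4/n\to\infty$. There are designs with $m\le k$ and $h\sim m/n$, true hypotheses $H_{\mathcal S}$, and increasing functions $g$ for which the unsplit test rejects with probability tending to one. Each $g$ is a minimum of finitely many weighted sums.*

The last term in (1) is not linear in $x_j$. Flipped scores can therefore violate triangle inequalities that the observed scores obey. The function in (b) detects one such violation and amplifies it twice.

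## 6 Discussion

We have found three different limits for a construction whose fixed-dimensional theory does not distinguish between combining functions. They are worst-case limits of these sign-flipping methods. Particular designs may allow more variables, and other calibrations need not share the limits.

The counterexamples use a correctly specified Gaussian model, so they also apply to any larger class of error distributions. The positive results use Gaussian homoscedastic errors. With one split, they extend to response-dependent selection by conditioning on the selection half, provided that all active variables are selected and the inference half satisfies the leverage condition. We make no validity claim for response-dependent selection over several splits. Nor do we study the approximate method of Vesely et al. (2022), except for $Q=1$, where it equals the exact method.

## References

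Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Andreella, A. and Finos, L. (2026). Sign-flipping score tests for fixed effects in multivariate clustered data. arXiv:2604.27907.

Bovier, A. and Kurkova, I. (2004). Derrida's generalised random energy models 1. *Ann. Inst. H. Poincaré Probab. Statist.* 40.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

De Santis, R., Goeman, J. J., Hemerik, J., Davenport, S. and Finos, L. (2022). Inference in generalized linear models with robustness to misspecified variances. arXiv:2209.13918.

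De Santis, R., Goeman, J. J., Davenport, S., Hemerik, J. and Finos, L. (2024). Permutation-based multiple testing when fitting many generalized linear models. arXiv:2403.02065.

Dezeure, R., Bühlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. *TEST* 26.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? *J. Mach. Learn. Res.* 19.

Hemerik, J., Goeman, J. J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. *J. R. Stat. Soc. B* 82.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). p-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.

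Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités* XXXVIII.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vesely, A., Goeman, J. J. and Finos, L. (2022). Resampling-based multisplit inference for high-dimensional regression. arXiv:2205.12563.

Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley.

## A Proofs

### A.1 Gaussian and matrix inequalities

We take $\sigma=1$, absorbing the scale into $g$. Write $\gamma_\Sigma$ for the centered Gaussian measure with covariance $\Sigma$, and put $\gamma=\gamma_I$ and $\mu_0=\sqrt{2/\pi}$. Let $F=\operatorname{diag}(f)$ be a uniform sign matrix. For a projection $\Pi$ with diagonal at most $\delta$,
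$$\mathbb E\|\Pi Fy\|^2=\sum_i\Pi_{ii}y_i^2\le\delta\|y\|^2.\tag{3}$$

We use the following known results. In G2–G4 the sets are closed, convex and symmetric about zero.

- **G1** (Prékopa, 1973). For convex sets and $\lambda\in[0,1]$, $\gamma(\lambda K+(1-\lambda)K')\ge\gamma(K)^\lambda\gamma(K')^{1-\lambda}$.
- **G2** (Anderson, 1955). $\gamma_\Sigma(K+y)\le\gamma_\Sigma(K)$. Consequently $\gamma_\Sigma(K)$ decreases as $\Sigma$ increases in the semidefinite order.
- **G3** (Royen, 2014). $\gamma_\Sigma(K\cap K')\ge\gamma_\Sigma(K)\gamma_\Sigma(K')$.
- **G4** (the (B) theorem; Cordero-Erausquin et al., 2004). For diagonal $D$, $t\mapsto\gamma(e^{tD}K)$ is log-concave. By rotation, $\gamma_\Sigma(K)\gamma_{\Sigma^{-1}}(K)\le\gamma(K)^2$ for positive definite $\Sigma$.
- **G5** (Nazarov; see Chernozhukov et al., 2017). The maximum of $p$ jointly Gaussian standard normal variables has density at most $\sqrt{2\log p}+2$.
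- **G6** (Chernozhukov et al., 2022). If two centered Gaussian vectors in $\mathbb R^p$ have unit variances and covariances differing entrywise by at most $\Delta$, their probabilities of any rectangle differ by at most $C\sqrt\Delta\log(2p)$.
- **G7** (Tropp, 2011, 2012). Let $U$ have $d$ orthonormal columns and squared row norms at most $\delta$. Then $P(\|U^\top FU\|>t)\le2de^{-t^2/(2\delta)}$. If $P_{\mathcal E}$ projects onto a uniform set of $\theta n$ coordinates, then $U^\top P_{\mathcal E}U\succeq\theta I/2$ except with probability $de^{-\theta/(8\delta)}$.
- **G8** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Consider finitely many Wiener chaos variables of distinct fixed orders. If their variances converge and all non-trivial self-contractions of their kernels tend to zero, they converge jointly to independent normals.

### A.2 Multisplit scores and the maximum

**Lemma 1.** *Representation of the multisplit scores.*

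*Proof.* Let $\mathcal E^q$ contain the observations that belong to $\mathcal D^q$ and to no other half-sample. It is uniform given its size, and $|\mathcal E^q|/n\to2^{-Q}$ in probability. By G7, with probability tending to one,
$$\|P_{\mathcal E^q}y_q\|^2\ge2^{-Q-2}\|y_q\|^2$$
for all $q$ and all $y_q$ in the column space of $X_{\mathcal A^q}$. Restricting $\sum_qP^qy_q$ to the disjoint sets $\mathcal E^q$ gives
$$\sum_q\|y_q\|\le\kappa\Big\|\sum_qP^qy_q\Big\|,\qquad\kappa^2=Q2^{Q+2}.$$

Let $\mathcal V$ consist of all such sums. Every $v\in\mathcal V$ satisfies $|v_i|\le\kappa\sqrt h\|v\|$. Hence $\Pi$, and therefore each $\Pi^q_{-j}$, has diagonal at most $\kappa^2h$.

For $j\in\mathcal A^q$ we have $R^q_{-j}X_j=P^qy_q$ with $y_q\ne0$. Thus $u_{j1}\neq0$ and $\sum_q\|R_{-j}^qX_j\|\le\kappa\|u_{j1}\|$. Moreover,
$$u_{jb}=F_bu_{j1}-\sum_{q:\,j\in\mathcal A^q}\Pi_{-j}^qF_bR_{-j}^qX_j.$$
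Divide by $\|u_{j1}\|$ and apply (3) and Minkowski's inequality. This gives (2) with $\delta=\kappa^4h$, since $R_{-j}^qX\beta=0$ for inactive $j$. ∎

**Theorem 1.** *Validity of the maximum when $h\log(2k)\to0$.*

*Proof.* Condition on splits for which Lemma 1 holds, and discard variables that are never selected. For the unsplit test, use (1) and put $k=m$. Let $U$ be an orthonormal basis of $\mathcal V$ and $s=|\mathcal S|$. Let $M^b$ be the largest absolute score over $\mathcal S$ for flip $b$. Define
$$K(\mathbf t)=\{z:|x_j^\top Uz|\le t_j\text{ for all }j\in\mathcal S\},\qquad\Psi(t)=P(M^1\le t)=\gamma(K(t\mathbf 1)).$$
Fix $\psi\in(0,1)$, choose $t$ with $\Psi(t)=\psi$, and put $K=K(t\mathbf 1)$. We first prove that, for any fixed number $p$ of independent flips,
$$\limsup P(M^2\le t,\dots,M^{p+1}\le t)\le\psi^p.\tag{4}$$

*Reduction to single flips.* Put $\tau_{jb}=\|\Pi v_{jb}\|^2/2$. By (2) and (3), $\|v_{jb}\|\le1+\tau_{jb}$ and $\mathbb E\tau_{jb}\le2\delta$. Let $K_b$ be the set with thresholds $t(1+\tau_{jb})$. We have
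$$v_{jb}^\top\varepsilon=x_j^\top U\zeta_b+v_{jb}^\top\Pi\varepsilon,\qquad\zeta_b=U^\top F_b(I-\Pi)\varepsilon.$$
Given the flips, $(\zeta_2,\dots,\zeta_{p+1})$ is independent of $\Pi\varepsilon$. Call its covariance $\Sigma$. Condition also on $\Pi\varepsilon$ and apply G2 to the vector of all the scores. The probability in (4), given the flips, is then at most $\gamma_\Sigma(\prod_bK_b)$.

Let $\Gamma$ have blocks $A_{bc}=U^\top F_bF_cU$, for $1\le b,c\le p+1$, and put $E=\Gamma-I$. By G7, $\|E\|\le1/2$ with probability tending to one. On this event $\Gamma^{-1}\preceq I-E+2E^2$. The matrix $\Sigma$ is the Schur complement of the first block of $\Gamma$, so $\Sigma^{-1}$ is a principal submatrix of $\Gamma^{-1}$. Its diagonal blocks therefore satisfy
$$(\Sigma^{-1})_{bb}\preceq\Omega_b:=I+2\sum_{c\ne b}A_{bc}^2.$$
By G4, followed by G3, G2 and $K_b\supseteq K$,
$$\gamma_\Sigma\Big(\prod_bK_b\Big)\le\frac{\prod_b\gamma(K_b)^2}{\gamma_{\Sigma^{-1}}(\prod_bK_b)}\le\prod_{b=2}^{p+1}\frac{\gamma(K_b)^2}{\gamma_{\Omega_b}(K)}.\tag{5}$$

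*Numerator.* By G1, $\log\gamma(K(\mathbf t))$ is concave and increasing. Let $\lambda\ge0$ be a supergradient at $t\mathbf 1$. By G5, $\sum_j\lambda_j=O(\sqrt{\log2s})$, and a union bound gives $t=O(\sqrt{\log2s})$. Now
$$\psi\le\gamma(K_b)\le\psi\exp\Big(t\sum_j\lambda_j\tau_{jb}\Big).$$
The exponent has mean $O(\delta\log2s)$, so $\gamma(K_b)\to\psi$ in probability.

*Denominator.* Let $Z$, $W$ and the $W_c$ be independent standard Gaussian vectors, and put $N=\sqrt2\sum_{c\ne b}A_{bc}W_c$. Then $\mathbb E\gamma_{\Omega_b}(K)=P(Z+N\in K)$.

For fixed $y$, the matrix $L=\sqrt{2p}\,U^\top\operatorname{diag}(Uy)$ satisfies $\|L\|_F^2\le2p\delta\|y\|^2$. When this bound is below one, Hölder's inequality and $\cosh u\le e^{u^2/2}$ give
$$\mathbb Ee^{y^\top N}\le\mathbb Ee^{\|Lf\|^2/2}=\mathbb Ee^{W^\top Lf}\le\det(I-LL^\top)^{-1/2}\le(1-2p\delta\|y\|^2)^{-1/2}.\tag{6}$$

Let $C$ be convex with $\gamma(C)\ge a:=\delta/s$, and put $\mu=\mathbb E(Z\mid Z\in C)$. Jensen's inequality gives $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/a$, so $\|\mu\|^2\le2\log(1/a)$. The function $y\mapsto\log\gamma(C-y)$ is concave, with gradient $\mu$ at zero. Hence (6) yields
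$$P(Z+N\in C)\le\gamma(C)\,\mathbb Ee^{\mu^\top N}\le\gamma(C)\{1-4p\delta\log(1/a)\}^{-1/2}.$$
The last factor tends to one. A convex set of smaller measure lies in a convex neighborhood of measure $a$. Thus $P(Z+N\in C)\le(1+o(1))(\gamma(C)+a)$, uniformly over convex $C$.

Partition the complement of $K$ into at most $2s$ convex sets, according to the first violated linear constraint. Summing gives $P(Z+N\notin K)\le1-\psi+o(1)$. Since $\gamma_{\Omega_b}(K)\le\psi$ by G2, it follows that $\gamma_{\Omega_b}(K)\to\psi$ in probability. Together with (5), this proves (4).

*Conclusion.* Let $\hat\Psi(t)=P(M^2\le t\mid\varepsilon)$. By (4) and Markov's inequality,
$$\limsup P(\hat\Psi(t)>\psi+\eta)\le\{\psi/(\psi+\eta)\}^p$$
for all $p$ and $\eta>0$. Let $p\to\infty$ and use a finite grid of values of $\psi$. Monotonicity gives $\hat\Psi(M^1)\le\Psi(M^1)+o_P(1)$, where $\Psi(M^1)$ is uniform. Given $\varepsilon$, the flipped maxima are independent. The rejection probability is therefore at most
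$$\int_0^1P\{\operatorname{Bin}(B-1,u)\ge(1-\alpha)B\}\,du+o(1)=\alpha+o(1).$$
A false rejection by the single-step or step-down maxT-method implies rejection for the set of all inactive variables. This proves FWER control. ∎

**Theorem 2.** *Failure of the maximum from order $n/\log n$ onward.*

*Proof.* Replace $k$ with $\min(k,\lfloor n/\sqrt{\log n}\rfloor)$, which preserves $c$. Put $G=\lfloor(k/2)^{1/5}\rfloor$, $d_0=G$ and $d_1=G^5$.

*Design.* Divide the observations into fixed halves $\mathcal I_0,\mathcal I_1$. Let $Z_i$ be an $n\times d_i$ matrix with independent standard normal entries on $\mathcal I_i$ and zeros elsewhere. Writing $e$ for coordinate vectors, take the columns
$$X_{al}=Z_1e_{al},\qquad X_a=Z_0e_a-\sum_lX_{al}\qquad(a\le G,\ l\le G^4).$$
The coefficient of $X_{al}$ is the sum of the coefficients of $Z_0e_a$ and $Z_1e_{al}$ in the basis $(Z_0,Z_1)$.

All estimates below hold uniformly in the indices, with probability tending to one over the design, splits and flips. Standard concentration gives
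$$|\mathcal D^q\cap\mathcal I_i|=n/4+O(n^{2/3}),\qquad Z_i^\top P^qZ_i=\tfrac n4(I+o(1))$$
in operator norm, and each non-zero row of $Z_i$ has squared norm $(1+o(1))d_i$. Likewise $Z_i^\top Z_i=\frac n2(I+o(1))$, so the design is balanced.

Let $\Pi^q$ project onto the columns of $P^qX$, and put
$$R^q=P^q-\Pi^q,\qquad D_i^q=\tfrac{\sqrt n}2P^qZ_i(Z_i^\top P^qZ_i)^{-1}.$$
Then $\|D_i^q\|\to1$. For $\ell\in\mathcal I_i\cap\mathcal D^q\cap\mathcal D^r$,
$$\Pi^q_{\ell\ell}=(4+o(1))d_i/n,\qquad(D_i^qD_i^{r\top})_{\ell\ell}=(4+o(1))d_i/n.\tag{7}$$

*Covariances.* Given the splits, each column of $D_i^q$ has a uniform direction on its support. Its squared norm is $n/4$ divided by a chi-squared variable with $|\mathcal D^q\cap\mathcal I_i|-d_i+1$ degrees of freedom. Its entries are therefore $O(\sqrt{\log n/n})$, and its squared norm is $n/(n-4d_i)+O(n^{-1/3})$.

For $j=(a,l)$, let $y=D_0^qe_a+D_1^qe_{al}$. This is $\sqrt n/2$ times the least squares weight vector for $\beta_j$, so
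$$R_{-j}^qX_j=\tfrac{\sqrt n}2\,y/\|y\|^2,\qquad R_{-j}^q=R^q+yy^\top/\|y\|^2.$$
Hoeffding's inequality gives $y^\top F_by=O(n^{-1/3})$ for $b\ge2$. Up to a common positive factor, we obtain
$$u_{jb}=L_{0b}e_a+L_{1b}e_{al}+O(n^{-1/3})$$
in Euclidean norm, where $L_{i1}=\sum_qD_i^q$ and $L_{ib}=\sum_qR^qF_bD_i^q$ for $b\ge2$. The two leading terms have disjoint supports.

Multiplying $Z_i$ on the right by an independent Haar orthogonal matrix preserves its law, and multiplies every $L_{ib}$ by that matrix. Concentration on the sphere therefore shows that $L_{ib}^\top L_{ib'}$ is entrywise within $O(\sqrt{\log n/d_i})$ of $\theta_i^{bb'}I$, where $\theta_i^{bb'}=\operatorname{tr}(L_{ib}^\top L_{ib'})/d_i$.

For $b,b'\ge2$,
$$\theta_i^{bb'}=\frac1{d_i}\sum_{q,r}\sum_{\ell,\ell'}f_{b\ell}f_{b'\ell'}(R^qR^r)_{\ell\ell'}(D_i^qD_i^{r\top})_{\ell\ell'}.$$
Since $\|D_i^qD_i^{r\top}\|_F^2=O(d_i)$, the variance over the flips is $O(1/d_i)$. The same bound holds for the linear form $\theta_i^{1b}$. The mean is zero when $b\ne b'$.

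By (7), $\theta_i:=\theta_i^{11}\to Q(Q+1)/2$. For $b\ge2$, the mean $\theta_i'$ of $\theta_i^{bb}$ is obtained by multiplying each positive term $(D_i^qD_i^{r\top})_{\ell\ell}/d_i$ of $\theta_i$ by
$$1-\Pi^q_{\ell\ell}-\Pi^r_{\ell\ell}+(\Pi^q\Pi^r)_{\ell\ell}.$$
By (7) and Cauchy–Schwarz, $3d_i/n\le1-\theta_i'/\theta_i\le13d_i/n$. Thus $\rho=\theta_0/(\theta_0+\theta_1)$ and $\rho'=\theta_0'/(\theta_0'+\theta_1')$ satisfy
$$\rho,\rho'\to\tfrac12,\qquad\rho'-\rho\ge d_1/(2n).\tag{8}$$
The conditional covariance of the $\tilde U_{al}^b$ is consequently within $O(n^{-1/11})$, entrywise, of that of
$$\sqrt{\rho_b}\,\xi_a^b+\sqrt{1-\rho_b}\,\xi_{al}^b.\tag{9}$$
Here all $\xi$ are independent standard normals, $\rho_1=\rho$, and $\rho_b=\rho'$ for $b\ge2$. By G6, we may compute the joint limit of the maxima from (9).

*Maxima.* Each field in (9) is a two-level generalized random energy model (see Bovier and Kurkova, 2004). We give the calculation needed. Define $\nu_N$ by $N\bar\Phi(\nu_N)=1$, where $\bar\Phi=1-\Phi$. Then $N\bar\Phi(\nu_N+z/\nu_N)\to e^{-z}$ locally uniformly. By log-concavity, this expression is at most $e^{-c_Nz}$ for all real $z$, with $c_N\to1$.

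Put $J=G^4$, so that $\nu_J\sim2\nu_G$. The variable $W=\nu_J(\max_l\xi_{al}-\nu_J)$ converges to a standard Gumbel variable $W_\infty$, and $P(W>w)\le e^{-c_Jw}$. Let
$$\mu(\rho)=\sqrt\rho\,\nu_G+\sqrt{1-\rho}\,\nu_J,\qquad t=\mu(\rho)+z\sqrt\rho/\nu_G.$$
The maximum in one group exceeds $t$ with probability $\mathbb E\bar\Phi(\nu_G+(z-\lambda W)/\nu_G)$, where $\lambda\to1/2$. By uniform integrability, $G$ times this probability tends to $e^{-z}\mathbb Ee^{W_\infty/2}$.

A group crosses both $t$ and $-t$ only if $\max_l|\xi_{al}|>(3+o(1))\nu_G$, which has probability $o(1/G)$. Hence the largest absolute value is at most $t$ with probability tending to $\exp(-2e^{-z}\mathbb Ee^{W_\infty/2})$. The same holds for $\rho'$. The $G$ remaining variables $X_a$ do not affect this limit, since their absolute scores are at most $(1+o_P(1))\nu_G$.

By (8), the observed maximum is shifted upward, in Gumbel scale units, by
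$$\frac{\mu(\rho)-\mu(\rho')}{\sqrt\rho/\nu_G}=(1+o(1))(\rho'-\rho)\nu_G^2\ge(1+o(1))\frac{k\log k}{10n}.$$
For a shift $\Delta$, rejection corresponds to an exponential clock of rate $e^\Delta$ ringing among the first $\alpha B$, in competition with $B-1$ clocks of rate one. This has probability $1-\prod_{i\le\alpha B}(B-i)/(B-i+e^\Delta)$. We obtain the stated bound, even with $c/10$, on average over the design. Some balanced realization therefore attains it.

For the unsplit test, use $2n$ observations and $Q=1$, and fix the split as well. The resulting design is balanced by (7), and the exponent is $c/20$. ∎

### A.3 Weighted sums

**Lemma 2.** *Probability of a nearly degenerate flip.*

*Proof.* Write $x=x_j$, $y=Fx$ and $v=v_{jb}$. Let $\mathcal E$ be the set of sign vectors with $\|v\|\le\eta$, and assume it is non-empty. Put $a=\nu/4$ and $J=\{i:x_i^2\le(1+a)h/2\}$.

The vector $z=y-v=(\Pi-xx^\top)y$ satisfies $z_i^2\le h-x_i^2$. For $i\notin J$ this gives $|v_i|\ge|x_i|-|z_i|\ge a|x_i|/2$. Taking any member of $\mathcal E$, we find $\sum_{i\notin J}x_i^2\le4\eta^2/a^2$.

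We now show that most signs in $\mathcal E$ can be predicted from a few, using Maurey's sampling argument. Let $f$ be uniform on $\mathcal E$. Independently include each index in a set $T$ with probability $\sqrt h$, and put $\hat y=h^{-1/2}\Pi P_Ty$. Given $f$, this has mean $\Pi y$ and total variance at most $\sqrt h$. Also $\|y-\Pi y\|\le\eta$. Hence some fixed $T$ satisfies
$$\mathbb E_f\|\hat y-y\|^2+\sum_{i\in T}x_i^2\le\theta:=2\sqrt h+\eta^2.$$

Predict $f_i$ by the sign of $x_i\hat y_i$, which depends only on $f_T$. The error probabilities $p_i$ satisfy $\sum_ix_i^2p_i\le\theta$. By Fano's inequality, the entropy of $f_i$ given $f_T$ is at most $\min(1,2\sqrt{p_i})$ bits. Subadditivity of entropy and Cauchy–Schwarz give
$$n-\log_2|\mathcal E|\ge\sum_{i\in J\setminus T}(1-2\sqrt{p_i})_+\ge\frac{2}{(1+a)h}\Big(1-\frac{4\eta^2}{a^2}-\theta-2\sqrt\theta\Big).$$
For small $\eta$ and $h\le\eta$, this is at least $(2-\nu)/h$. ∎

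**Theorem 3.** *The transition for weighted sums.*

*Proof of (a).* Put $s=|\mathcal S|$ and $\rho_{jl}=x_j^\top x_l$. Scale the weights so that $\sum_{j,l}w_jw_l\rho_{jl}^2=1$. Then $\sum_jw_j\le\sqrt s$. Define
$$S(z)=\sum_jw_j|x_j^\top z|,\qquad\varphi_\ell=\sum_jw_jx_j^{\otimes\ell}.$$
For even $\ell\ge2$ and random scalars $\theta_j$,
$$\mathbb E\Big\|\sum_jw_j\theta_jx_j^{\otimes\ell}\Big\|^2=\sum_{j,l}w_jw_l\rho_{jl}^\ell\,\mathbb E(\theta_j\theta_l)\le\max_j\mathbb E\theta_j^2.\tag{10}$$
Let $c_\ell$ be the orthonormal Hermite coefficients of $|\cdot|$. They vanish for odd $\ell$, and satisfy $c_2\ne0$ and $\sum c_\ell^2=1$. In particular, $\operatorname{var}S(\varepsilon)=\sum_{\ell\ge2}c_\ell^2\|\varphi_\ell\|^2\le1$.

*Comparison with flipped errors.* We show that $\tilde T_{\mathcal S}^b-S(F_b\varepsilon)\to0$ in probability. Drop $b$ and write $v_j=Lx_j+a_jx_j$, where $L=(I-\Pi)F$ and $a_j=x_j^\top Fx_j$. Both $a_j^2$ and $1-\|v_j\|^2$ lie in $[0,1]$ and have mean at most $h$.

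Choose $\nu$ so that $\sqrt s\,2^{-(2-\nu)/h}\to0$. Take $\eta$ from Lemma 2 and set $I_j=1\{\|v_j\|>\eta\}$. In either statistic, the terms with $I_j=0$ have total expectation at most $\sqrt s\,2^{-(2-\nu)/h}$. Given $F$, the difference of the remaining terms has second moment $\sum_{\ell\ge2}c_\ell^2D_\ell^2$, where
$$D_\ell=\Big\|\sum_jw_jI_j\big\{(v_j/\|v_j\|)^{\otimes\ell}-(Fx_j)^{\otimes\ell}\big\}\Big\|.$$

Fix an even $\ell$ and expand $(Lx_j+a_jx_j)^{\otimes\ell}$. By (10) and $\|L\|\le1$, every resulting sum containing a factor $a_j$ has mean squared norm $O(h)$. Both $|I_j\|v_j\|^{-\ell}-1|$ and $1-I_j$ are $O(1-\|v_j\|^2)$. Another application of (10) gives
$$\mathbb ED_\ell^2\le2\,\mathbb E\|(L^{\otimes\ell}-F^{\otimes\ell})\varphi_\ell\|^2+O(h)=O(h).$$
The last step follows by telescoping and applying (3) to one tensor factor at a time. Finally, $D_\ell\le D_2+2$ for all even $\ell$, since even powers of correlations decrease. Dominated convergence proves the claim.

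*Asymptotic independence.* The variable $S^\circ=\mathbb E\{S(F\varepsilon)\mid F,(I-\Pi)\varepsilon\}$ is independent of $S(\varepsilon)$. Since $F\varepsilon$ is independent of $F$, the Gaussian Poincaré inequality and (3) give
$$\mathbb E\{S(F\varepsilon)-S^\circ\}^2\le h\,\mathbb E\|\nabla S\|^2=h\sum_{j,l}w_jw_l\rho_{jl}\tfrac2\pi\arcsin\rho_{jl}\le h.$$

*Absence of atoms.* We show that every subsequential limit of $\bar S=S(\varepsilon)-\mathbb ES(\varepsilon)$ is atomless. Let $M=\sum_jw_jx_jx_j^\top$. Pass to a further subsequence along which the operator norm $\|M\|$ and all the even-order norms $\|\varphi_\ell\|$ converge.

Suppose first that $\|M\|\to0$. Let $C_r$ have entries $\sqrt{w_jw_l}\,\rho_{jl}^r$. For $r\ge1$ we have $\|C_r\|_F\le1$, and Schur's inequality gives $\|C_r\|\le\|C_1\|=\|M\|$. For $1\le r<\ell$, the contractions satisfy
$$\|\varphi_\ell\otimes_r\varphi_\ell\|^2=\operatorname{tr}\{(C_rC_{\ell-r})^2\}\le\|M\|^2\to0.$$
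The Hermite tails are uniformly small. By G8, the limit is normal with variance at least $c_2^2$.

Suppose next that $\|M\|\to\lambda>0$. By G1, the distribution function of $\bar S$ is log-concave, and so is its limit. An atom can therefore occur only at the left endpoint $t_0$ of the support. Suppose it has mass $p>0$.

Fix $t>t_0$, let $y$ be a top unit eigenvector of $M$, and put $r=p/2$. Define the symmetric convex sets
$$K=\{z:S(z)-\mathbb ES\le t\},\qquad K'=\{z:z+ry\in K,\ z-ry\in K\}.$$
Each line parallel to $y$ meets $K\setminus K'$ in length at most $2r$. Hence $\gamma(K')\ge p/2$ eventually. For $z\in K'$,
$$t+\mathbb ES-S(z)\ge\frac{S(z+ry)+S(z-ry)}2-S(z)=\sum_jw_j\big(r|x_j^\top y|-|x_j^\top z|\big)_+.$$
Apply G3 to $K'$ and the level sets of each summand. With $\phi$ the normal density, this gives
$$\mathbb E(t-\bar S)_+\ge\tfrac p2\,\phi(1)\,r^2\|M\|.$$
The left side has a limit at most $t-t_0$. Letting $t\downarrow t_0$ gives a contradiction.

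*Conclusion.* The last two steps show that
$$\lim_{u\downarrow0}\limsup_nP\{|S(\varepsilon)-S(F_b\varepsilon)|\le u\}=0\qquad(b\ge2).$$
By the first step, the test agrees with probability tending to one with the rank test based on $S(F_1\varepsilon),\dots,S(F_B\varepsilon)$. These variables are exchangeable and ties have vanishing probability. The rejection probability therefore tends to $\alpha$.

*Proof of (b).* Take an even $r\sim(2/c)\log_2n$ and $s=\lfloor n/r\rfloor$ strata of size $r$. Each stratum has an indicator column and a treatment column with equally many entries $1$ and $-1$. Leftover rows are zero. Then $m=2s$, $h=2/r\sim m/n$ and $h\log_2m\to c$. Let $\beta=0$ and test the treatment columns.

For each flip the $s$ scores are independent. For $b\ge2$, a score is zero when the flipped treatment column is constant on its stratum. This has probability $2^{1-r}$, and otherwise the score is standard normal. The number $N_b$ of such strata has mean $n^{1-2/c+o(1)}$, so $N_b/\sqrt s\to\infty$ in probability. Thus
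$$\tilde T_{\mathcal S}^1-\tilde T_{\mathcal S}^b=\mu_0N_b+O_P(\sqrt s)$$
is positive for all $b\ge2$ with probability tending to one.

For the second example, replace the indicators with their $s-1$ successive differences. Let $e$ be the normalized indicator of the union of the strata, and put $\xi=e^\top\varepsilon$. Each $v_{jb}$ gains the term $(e^\top F_bx_j)e$, whose norm is at most $s^{-1/2}$. The $N_b$ exceptional scores now have absolute value $|\xi|$.

In every other stratum, the original $v_{jb}$ has squared norm at least $1/r$. The new score is therefore $\sqrt{1-a_j^2}\,\xi_j+a_j\xi$, where $a_j^2\le r/s$ and the $\xi_j$ are independent standard normals, independent of $\xi$. Its conditional absolute mean is $\mu_0+O((1+\xi^2)r/s)$. Hence
$$\tilde T_{\mathcal S}^1-\tilde T_{\mathcal S}^b=N_b(\mu_0-|\xi|)+O_P(\sqrt s),$$
and the rejection probability tends to $P(|\xi|<\mu_0)$. ∎

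**Proposition 1.** *Validity of the modified sum when $h\to0$.*

*Proof.* Repeat the proof of Theorem 3(a) with $\eta=1/2$. The condition on $|\mathcal S|$ was used only for the terms with $I_j=0$. Their contribution to the difference is now
$$\sum_jw_j(1-I_j)\big(|x_j^\top\varepsilon|-|x_j^\top F\varepsilon|\big).$$
It has conditional mean zero. By (10), its second moment is at most $4\max_jP(I_j=0)=O(h)$. ∎

### A.4 Arbitrary increasing functions

**Theorem 4.** *The threshold $n^{1/4}$.*

*Proof of (a).* We use only (2). Let $s$ count the tested variables that are selected at least once, so that $s=|\mathcal S|$ for the unsplit test. We may assume that $s^3\delta$ is small. Put $\eta=(s\delta)^{1/4}$.

For a unit vector $x$ and any vector $e$, rotational symmetry in their plane gives
$$P(|e^\top\varepsilon|>\eta|x^\top\varepsilon|)\le\|e\|/\eta.$$
The normalized $v_{jb}$ differs from $F_bx_j$ by at most $2\|\Delta_{jb}\|$. Except with probability $2Bs\sqrt\delta/\eta$, every flipped absolute score is therefore at least $(1-\eta)|x_j^\top F_b\varepsilon|$.

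Let $U$ be an orthonormal basis of the span of the tested $x_j$, and put $\zeta_b=U^\top F_b\varepsilon$. On the event just described, monotonicity of $g$ shows that rejection implies rejection by the rank test computed from
$$\zeta_1,\ (1-\eta)\zeta_2,\ \dots,\ (1-\eta)\zeta_B.$$
Let $\Gamma$ be the covariance of this array given the flips. Since $\mathbb E\|U^\top FU\|_F^2\le s\delta$,
$$\mathbb E\|\Gamma-I\|_F\le C_B(\eta\sqrt s+\sqrt{s\delta}).$$
By Pinsker's inequality, the total variation distance between $\gamma_\Gamma$ and $\gamma$ is at most a constant times $\|\Gamma-I\|_F$. Under $\gamma$ the $B$ vectors are independent and identically distributed, so the rank test has level $\alpha$. Each error term is $O((s^3\delta)^{1/4})$. This proves both assertions.

*Proof of (b).* Take $m=\min(k,\lfloor n^{0.3}\rfloor)$ and $r=\lfloor n/m\rfloor$. Choose $L\to\infty$ so slowly that $N=\lfloor m/(10L)\rfloor$ satisfies
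$$N^3/(Lr)\to\infty,\qquad N^2/r\to0.\tag{11}$$
Let the columns of $U$ be the normalized indicators of $m$ disjoint cells of $r$ observations. Put $\Pi=UU^\top$, so that $h=1/r\sim m/n$, and take $\beta=0$.

For a contrast $p\in\mathbb R^m$, define its scores by (1) with $x=Up/\|p\|$. Write $y_p$ for $\|p\|$ times the absolute score. We first use linearly dependent contrasts, and obtain a full-rank design at the end.

*Combining function.* Form $L$ disjoint blocks of $N+3$ cells. Within a block, label the cells $0,\dots,N+2$. Use the contrasts $e_c$ and $e_c-e_0$ for $c\ge3$, together with the triples
$$e_1-\tfrac iNe_0,\qquad e_2-\tfrac jNe_0,\qquad\tfrac{i+j+1}Ne_0-e_1-e_2\qquad(0\le i,j<N).$$
There are at most $6N$ distinct contrasts per block, and every triple sums to $e_0/N$. Define $\varrho$ in each block, and then $g$, by
$$\varrho=N\min_{\text{triples}}\sum_{p\in\text{triple}}y_p,\qquad g=\sum_{\text{blocks}}\sum_{c\ge3}\min(y_{e_c},\ y_{e_c-e_0}+\varrho).$$
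This is a minimum of finitely many non-negatively weighted sums.

*Observed scores.* Let $W=U^\top\varepsilon$, so that $y_p=|p^\top W|$. The triangle inequality gives $\varrho\ge|W_0|$, and then
$$g=\sum_{\text{blocks}}\sum_{c\ge3}|W_c|=LN\mu_0+O_P(\sqrt{LN}).\tag{12}$$

*Flipped scores.* Let $a_c$ be the mean sign in cell $c$, and put $\zeta=U^\top F(I-\Pi)\varepsilon$. The triples $(a_c,\zeta_c,W_c)$ are independent across cells. Given $a_c$, the variables $\zeta_c$ and $W_c$ are independent centered normals with variances $1-a_c^2$ and $1$. Formula (1) becomes
$$y_p=\frac{|p^\top\zeta+a(p)\,p^\top W|}{d(p)},\qquad a(p)=\frac{\sum_cp_c^2a_c}{\|p\|^2},\qquad1-\max_{c:\,p_c\ne0}a_c^2\le d(p)^2\le1.\tag{13}$$

Fix a small $\eta>0$. Call a block *good* if the following conditions hold.

- The vectors $\sqrt r(a_0,a_1,a_2)$ and $(W_0,W_1,W_2)$ are within $\eta$ of $(0,1,-1)$ and $(0,-1,1)$, respectively.
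- $\zeta_0\in[1,2]$.
- For $c=1,2$, we have $\zeta_c/\zeta_0\in[0,\eta]$, and the fractional part of $N\zeta_c/\zeta_0$ lies in $[1/4,1/3]$.

The first condition has probability bounded away from zero, by the central limit theorem. Given it, the other two specify a bounded set of volume bounded below, on which the conditional density is bounded below. Since $L\to\infty$, some block is good with probability tending to one.

In a good block, take the triple with $i=\lfloor N\zeta_1/\zeta_0\rfloor$ and $j=\lfloor N\zeta_2/\zeta_0\rfloor$. Its three values $p^\top\zeta$ are at least $1/(4N)$ and sum to $\zeta_0/N$. The perturbations in (13) are $O(r^{-1/2})=o(1/N)$, so they do not change these signs.

The sum $\sqrt r\sum_pa(p)p^\top W$ equals $-2$ at the centers in the first condition and the limiting triple $e_1,e_2,-e_1-e_2$. By continuity, it is at most $-1$ for small $\eta$ and large $N$. Consequently
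$$\varrho\le(\zeta_0-N/\sqrt r)(1+O(1/r))\le\zeta_0-N/(2\sqrt r).$$

Goodness does not depend on the cells $c\ge3$. With probability tending to one, a fixed positive fraction of those in the first good block satisfy $\zeta_c\in[3,4]$, $|W_c|\le1$ and $|a_c|\le r^{-1/2}$. For each of them,
$$y_{e_c}-y_{e_c-e_0}-\varrho\ge N/(2\sqrt r)-O(r^{-1/2})\ge N/(3\sqrt r).$$
Unconditionally, the $y_{e_c}$ are independent absolute standard normals. Hence, for some constant $c_0>0$, with probability tending to one,
$$g\le LN\mu_0+O_P(\sqrt{LN})-c_0N^2/\sqrt r.$$
By (11) and (12), the observed value exceeds all $B-1$ flipped values with probability tending to one.

*A full-rank design.* Since $7N+3\le10N$, each contrast can be assigned its own unused cell. Add $\tau>0$ times that cell's coordinate vector to the contrast. The perturbed contrasts are linearly independent. Complete them to the columns of an invertible $m\times m$ matrix $V$, and set $X=UV^{-\top}$. Then $X(X^\top X)^{-1}=UV$, so the corresponding coefficients have exactly the scores of the perturbed contrasts. Let $\mathcal S$ index these coefficients.

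Fix $n$ and let $\tau\downarrow0$. The scores converge to those analyzed above whenever $|a_c|<1$ for all cells and all $b\ge2$. That event has probability tending to one as $n\to\infty$. Since $g$ is continuous, strict inequalities persist. Choosing $\tau=\tau_n$ sufficiently small completes the proof. ∎
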